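# A short proof of dynamic programming for hedging under multiple risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the dynamic programming principle of Jiao, Klopfenstein and Tankov for the least cost of hedging finitely many benchmarks under European-style, next-period or general shortfall risk constraints. One argument covers the three constraints, under the original feasibility and integrability hypotheses. The loss functions are Borel, nonincreasing and bounded from below, but need not be convex. Admissible portfolios are those of the original model: supermartingales under the pricing measure in the complete market, and self-financing portfolios with consumption in the arbitrage-free incomplete market. In the latter case, a small cash payment replaces the passage to the limit in the original proof. An example shows that the incomplete-market principle is false if portfolios must in addition be integrable under every equivalent martingale measure.

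**Keywords** Multiple risk constraints · Dynamic programming · Shortfall risk · Essential infimum · Incomplete markets

**Mathematics Subject Classification (2010)** 91G10 · 93E20

**JEL Classification** G11

## 1 Introduction

An insurer or a pension fund has to meet liabilities at several future dates. Covering them with certainty is expensive, so one usually tolerates shortfalls and bounds their expected size. The question is then how much initial capital such a bound requires.

For a single date, this problem goes back to Föllmer and Leukert [7, 8]. Bouchard et al. [2] made it dynamic by treating the remaining loss budget as a state variable; see also [3, 5] for expectation constraints in continuous time. In discrete time, Carassus and Lépinette [4] give a recursion for the almost sure superhedging cost, and Jamneshan et al. [10] prove a Bellman principle under assumptions that make the optimum attained.

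The closest work is that of Jiao, Klopfenstein and Tankov [11]. They compare a portfolio $M$ with benchmarks $S_1,\dots,S_n$ through three kinds of constraint:

1. European-style constraints, which bound the expected loss at each date.
2. Next-period constraints, which bound each loss in conditional mean given the preceding date.
3. General shortfall risk constraints, which bound the expected value of a loss depending on the whole path of $M-S$.

Their main result [11, Theorem 3.4] computes the least cost by a one-step recursion. The obstacle is that the least cost at the next date is an essential infimum, which need not be attained. The proof in [11] takes the three constraints in turn. It builds a decreasing sequence of continuation costs, prices each term, and passes to the limit. In incomplete markets, that passage invokes a closedness theorem for superhedgeable claims. We know of no other proof, apart from the complete-market one in the preprint version of [11].

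In this paper, we prove the theorem under its original hypotheses with one construction for all three constraints. In the incomplete market, we add $\varepsilon$ in cash and follow, in each state, the first continuation portfolio in a fixed list that has become affordable. No convergence of prices or strategies is needed. From arbitrage theory we use only the optional decomposition and superhedging theorems, on which [11] also relies. They serve to turn a bound on expectations into a trading strategy and to supply one portfolio above the benchmark.

Pasting $\varepsilon$-optimal continuations is a classical device in dynamic programming [1]. Selecting the first suitable index is likewise standard for sets stable under countable concatenation; see, for instance, Zapata [13, Proposition 2.3]. We keep two ingredients from [11]: the monotone limit in the complete market, and the portfolio which superhedges the benchmark.

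One point of the statement needs care. In the incomplete market, [11] defines admissible portfolios by an explicit self-financing formula with consumption, and then calls them $\mathcal Q$-supermartingales for short. We use the explicit definition. If the shorthand is read as also requiring integrability under every martingale measure, the theorem is false for each of the three constraints. The example showing this also exposes a gap in the limit argument of [11].

Section 2 sets out the model and the constraints. Section 3 states and proves the theorem. Section 4 contains the example, which is not needed for the proof.

## 2 Market model and risk constraints

Let $(\Omega,\mathcal F,\mathbb P)$ carry a filtration $(\mathcal F_t)_{t=0}^n$ with $\mathcal F_0$ trivial, and let the interest rate be zero. Relations between random variables hold almost surely. We write $\mathbb E_t$ and $\mathbb E^{\mathbb Q}_t$ for conditional expectation given $\mathcal F_t$ under $\mathbb P$ and $\mathbb Q$. Conditional expected losses may equal $+\infty$; portfolios, parameters and budgets are real-valued. Supermartingales are integrable by definition.

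The market satisfies one of the two assumptions of [11]. A portfolio starting at date $s$ is an adapted process $(M_t)_{t=s}^n$.

**(C)** We have $\mathcal Q=\{\mathbb Q\}$ for a probability $\mathbb Q\sim\mathbb P$. A portfolio is *admissible* if it is a $\mathbb Q$-supermartingale.

**(NC)** The prices form an adapted $\mathbb R^d$-valued process $X$, whose set $\mathcal Q$ of equivalent martingale measures is nonempty. A portfolio is *admissible* if there are $\mathcal F_{t-1}$-measurable vectors $\xi_t$ with
$$
M_t\le M_{t-1}+\xi_t\cdot\Delta X_t,\qquad s<t\le n, \tag{2.1}
$$
where $\Delta X_t=X_t-X_{t-1}$. The slack in (2.1) is the increment of the consumption process $U$ of [11].

The benchmark $S$ is adapted and satisfies $\sup_{\mathbb Q\in\mathcal Q}\mathbb E^{\mathbb Q}|S_t|<\infty$ for every $t$.

We use two classical facts. Both are immediate under (C). For (NC), see [6], [9, Chap. 7] and [12, Chap. VI].

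**(F1)** *Optional decomposition.* A process $(M_t)_{t=0}^n$ which is a supermartingale under every $\mathbb Q\in\mathcal Q$ is admissible.

**(F2)** *Superhedging.* If $H\ge0$ is $\mathcal F_n$-measurable and $\sup_{\mathbb Q\in\mathcal Q}\mathbb E^{\mathbb Q}[H]<\infty$, there is a process $(B_t)_{t=0}^n$ with $B_n\ge H$ which is a supermartingale under every $\mathbb Q\in\mathcal Q$.

**Risk constraints** Let $\ell:\mathbb R\to\mathbb R$ and $L:\mathbb R^n\to\mathbb R$ be Borel, bounded from below and nonincreasing in each argument. Put $\ell_\infty=\inf\ell$ and $\ell^{-1}(x)=\inf\{y:\ell(y)\le x\}$. A *date-$s$ constraint* on a portfolio $M$ has one of the following forms.

**(EU)** For given $\mathcal F_s$-measurable $N^{s+1},\dots,N^n$,
$$
\mathbb E_s[\ell(M_t-S_t)]\le N^t,\qquad s<t\le n.
$$

**(NP)** For given constants $\alpha_{s+1},\dots,\alpha_n$,
$$
\mathbb E_{t-1}[\ell(M_t-S_t)]\le\alpha_t,\qquad s<t\le n.
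$$

**(SR)** For a given $\mathcal F_s$-measurable $N$ and a given adapted history $h_1,\dots,h_s$,
$$
\mathbb E_s\big[L(h_1-S_1,\dots,h_s-S_s,\,M_{s+1}-S_{s+1},\dots,M_n-S_n)\big]\le N.
$$

None of these constraints involves $M_s$, and each is preserved when some of the values $M_t$ are increased.

## 3 The dynamic programming principle

### 3.1 Value functions and one-step problems

A *hedge* for a date-$s$ constraint is an admissible portfolio starting at $s$ which satisfies it. The value function $V_s$ is the essential infimum of $M_s$ over all hedges, with $\operatorname{ess\,inf}\emptyset=+\infty$. When the parameters matter, we write
$$
V_s^{EU}(N^{s+1},\dots,N^n),\qquad V_s^{NP},\qquad V_s^{SR}(N,h_1,\dots,h_s).
$$
At date $n$, the constraints (EU) and (NP) are void, so $V_n^{EU}=V_n^{NP}=-\infty$.

Fix $k<n$ and a date-$k$ constraint. Let $\widetilde{\mathcal M}_k$ be the set of $\mathcal F_k$-measurable $m$ for which there exist an $\mathcal F_{k+1}$-measurable $Y$ and $\mathbb P$-integrable, $\mathcal F_{k+1}$-measurable *budgets* $\nu$ such that
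$$
\mathbb E^{\mathbb Q}|Y|<\infty\quad\text{and}\quad \mathbb E_k^{\mathbb Q}[Y]\le m\qquad\text{for all }\mathbb Q\in\mathcal Q, \tag{3.1}
$$
and the relevant one of the following conditions holds.

– For (EU), the budgets are $\nu^{k+1},\dots,\nu^n$, and
$$
\mathbb E_k[\nu^t]\le N^t\ \ (k<t\le n),\qquad \ell(Y-S_{k+1})\le\nu^{k+1},\qquad Y\ge V_{k+1}^{EU}(\nu^{k+2},\dots,\nu^n). \tag{3.2}
$$

– For (NP), there are no budgets, and
$$
\mathbb E_k[\ell(Y-S_{k+1})]\le\alpha_{k+1},\qquad Y\ge V_{k+1}^{NP}. \tag{3.3}
$$

– For (SR), with $k\le n-2$, there is one budget $\nu$, and
$$
\mathbb E_k[\nu]\le N,\qquad Y\ge V_{k+1}^{SR}(\nu,h_1,\dots,h_k,Y). \tag{3.4}
$$

These are the one-step problems of [11, Sect. 3.2], with $Y$ and $\nu$ in place of $M_{k+1}$ and $N_{k+1}$. In each case, the last inequality contains the value function of a date-$(k+1)$ constraint, which we call the *continuation constraint*.

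**Lemma 3.1** *Let $M^1,M^2,\dots$ be hedges for the same date-$s$ constraint, and let $J$ be an $\mathcal F_s$-measurable positive integer. Then $M^J=\sum_j\mathbf 1_{\{J=j\}}M^j$ satisfies the constraint. It is admissible under (NC), and also under (C) if $J$ is bounded.*

*Proof* The indicators $\mathbf 1_{\{J=j\}}$ can be taken out of conditional expectations given $\mathcal F_t$ for $t\ge s$. This proves the first claim. It also proves the last one, since a bounded $J$ preserves integrability. Under (NC), use the strategy $\sum_j\mathbf 1_{\{J=j\}}\xi^j$, where $\xi^j$ is a strategy for $M^j$. □

### 3.2 The theorem and its proof

**Theorem 3.2** *Assume (C) or (NC). Then*
$$
V_k=\operatorname{ess\,inf}\widetilde{\mathcal M}_k
$$
*in each of the following cases.*

– *The constraint is (EU), $0\le k\le n-1$, and for every $t>k$ we have $N^t>\ell_\infty$, $\mathbb E|N^t|<\infty$ and $\mathbb E^{\mathbb Q}|\ell^{-1}(N^t)|<\infty$ for all $\mathbb Q\in\mathcal Q$.*

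– *The constraint is (NP), $0\le k\le n-1$, and $\alpha_t>\ell_\infty$ for every $t>k$.*

– *The constraint is (SR), $0\le k\le n-2$, and $\widetilde{\mathcal M}_k\neq\emptyset$.*

This is [11, Theorem 3.4]. That statement also assumes that $\ell$ and $L$ are convex and, for (SR), that a hedge exists. We need neither assumption.

*Proof* Write $\widetilde V_k=\operatorname{ess\,inf}\widetilde{\mathcal M}_k$.

*Step 1: $V_k\le\widetilde V_k$.* Take $m\in\widetilde{\mathcal M}_k$, with associated $Y$ and $\nu$. The continuation value is at most $Y<\infty$, and an essential infimum is the infimum of a countable subfamily. Hence there are hedges $M^1,M^2,\dots$ for the continuation constraint with
$$
\inf_j M^j_{k+1}\le Y.
$$
For an $\mathcal F_{k+1}$-measurable index $J$ and an $\mathcal F_{k+1}$-measurable $Y'\ge Y$, set
$$
M_{k+1}=Y',\qquad M_t=M_t^J\quad(t\ge k+2). \tag{3.5}
$$
These values satisfy the date-$k$ constraint. Indeed, by monotonicity it suffices to consider $Y'=Y$. By Lemma 3.1, $M^J$ satisfies the continuation constraint, and the tower property together with (3.2), (3.3) or (3.4) gives the claim. It remains to choose $J$, $Y'$ and $M_k$ so that $M$ is admissible.

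Under (NC), fix $\varepsilon>0$ and take
$$
J=\min\{j:M^j_{k+1}<Y+\varepsilon\},\qquad Y'=Y+\varepsilon,\qquad M_k=m+\varepsilon.
$$
By (3.1), the process $\mathbf 1_{\{t>k\}}(Y-m)/(1+|m|)$, $0\le t\le n$, is a supermartingale under every $\mathbb Q\in\mathcal Q$. So (F1) gives $Y\le m+\xi\cdot\Delta X_{k+1}$ for some $\mathcal F_k$-measurable $\xi$, which is (2.1) at date $k+1$. At later dates, (2.1) holds because $M^J$ is admissible and $M^J_{k+1}\le Y'$. Thus $V_k\le m+\varepsilon$ for every $\varepsilon>0$.

Under (C), fix an integer $r\ge1$. Let $J$ be the first index minimizing $M^j_{k+1}$ over $j\le r$, and take
$$
Y'=Y\vee M^J_{k+1},\qquad M_k=\mathbb E_k^{\mathbb Q}[Y'].
$$
Then $M$ is a $\mathbb Q$-supermartingale by Lemma 3.1, so $V_k\le\mathbb E_k^{\mathbb Q}[Y']$. As $r\to\infty$, the integrable variables $Y'$ decrease to $Y$. Hence $V_k\le\mathbb E_k^{\mathbb Q}[Y]\le m$.

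*Step 2: Regular hedges.* For a date-$k$ hedge $M$, let $\nu(M)$ denote its expected losses given $\mathcal F_{k+1}$. Thus $\nu^t(M)=\mathbb E_{k+1}[\ell(M_t-S_t)]$ for (EU), and for (SR), $\nu(M)$ is the left-hand side of the constraint with $\mathbb E_{k+1}$ in place of $\mathbb E_k$. For (NP), there is nothing to define.

Call $M$ *regular* if $\nu(M)$ is $\mathbb P$-integrable and (3.1) holds with $m=M_k$ and $Y=M_{k+1}$. Then
$$
M_k\in\widetilde{\mathcal M}_k\quad\text{for every regular hedge }M. \tag{3.6}
$$
To see this, take $Y=M_{k+1}$ and $\nu=\nu(M)$. The portfolio $(M_t)_{t>k}$ is a hedge for the continuation constraint, which gives the last inequality in (3.2), (3.3) or (3.4). The others follow from the date-$k$ constraint and the tower property.

There is at least one regular hedge $R$. For (SR), apply Step 1 to any element of $\widetilde{\mathcal M}_k$. The resulting hedge satisfies (3.1), and $\inf L\le\nu(R)\le\nu$.

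For (EU), put $c=1+\max_{t>k}\ell^{-1}(N^t)$, so that $\ell(c)\le N^t$ for all $t>k$. For (NP), choose a constant $c$ with $\ell(c)\le\alpha_t$ for all $t>k$. Apply (F2) to $H=\sum_t|S_t|$. Then $B_t\ge\mathbb E_t^{\mathbb Q}[H]\ge S_t$, and $B$ is admissible by (F1). Hence $R_t=c+B_t$, $t\ge k$, is a hedge whose losses lie between $\ell_\infty$ and $\ell(c)$. The hypotheses make it regular.

*Step 3: $\widetilde V_k\le V_k$.* Let $M$ be any date-$k$ hedge. Under (NC), raising $M_{k+1}$ to $M_k+\xi_{k+1}\cdot\Delta X_{k+1}$ leaves it a hedge, so we assume that the two are equal. Under (C), put $\xi_{k+1}=0$. For an integer $r\ge1$, let
$$
A=\{|M_k|+|\xi_{k+1}|+|N|\le r\}\in\mathcal F_k,
$$
where $|N|$ means $\sum_{t>k}|N^t|$ for (EU) and $0$ for (NP).

By Lemma 3.1, $M'=\mathbf 1_AM+\mathbf 1_{A^c}R$ is a hedge, and we claim that it is regular. Each component of $\mathbf 1_A\nu(M)$ is bounded from below and has expectation at most $r$. Condition (3.1) is automatic under (C). Under (NC), it holds because $\mathbf 1_AM_k$ and $\mathbf 1_A\xi_{k+1}$ are bounded and $X$ is a martingale under every $\mathbb Q\in\mathcal Q$.

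Now (3.6) gives $\widetilde V_k\le M_k$ on $A$. These sets increase to $\Omega$ as $r\to\infty$, so $\widetilde V_k\le M_k$. Taking the essential infimum over $M$ finishes the proof. □

## 4 An example on the role of integrability

Under (NC), an admissible portfolio need not be integrable. Suppose that we allowed only those portfolios which are supermartingales, hence integrable, under every $\mathbb Q\in\mathcal Q$. Denote the resulting value functions and one-step sets by $V_k^*$ and $\widetilde{\mathcal M}_k^*$.

**Proposition 4.1** *There is a two-period market satisfying (NC), with one nonnegative risky asset and convex loss functions, such that for each of the three constraints, all hypotheses of [11, Theorem 3.4] hold at $k=0$, but*
$$
\inf\widetilde{\mathcal M}_0^*\le0\qquad\text{and}\qquad 1\le V_0^*\le3.
$$

*Proof* Let $Z$ take the value $0$ and the values $z\in\{4,8,16,\dots\}$. On $\{Z=0\}$, put $D=0$. On $\{Z=z\}$, let $D$ take the values $-1$, $z^{-3}$ and $1$. Define $\mathbb P$ and $\mathbb Q^*$ by the table below, whose last three columns give probabilities conditional on $Z=z$.

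| | $Z=0$ | $Z=z$ | $D=-1$ | $D=z^{-3}$ | $D=1$ |
|---|---|---|---|---|---|
| $\mathbb P$ | $1/2$ | $1/z$ | $z^{-5}$ | $1/2$ | $1/2-z^{-5}$ |
| $\mathbb Q^*$ | $1/2$ | $6/z^2$ | $(1+z^{-3})/4$ | $1/2$ | $(1-z^{-3})/4$ |

Set $\mathcal F_1=\sigma(Z)$, $\mathcal F_2=\sigma(Z,D)$ and
$$
(X_0,X_1,X_2)=(3,Z,Z+D),\qquad (S_1,S_2)=(0,Z).
$$
Then $\mathbb Q^*\in\mathcal Q$, and $\mathbb E^{\mathbb Q}[S_2]=3$ for all $\mathbb Q\in\mathcal Q$. Take $\ell(x)=x^-$ and $L(x_1,x_2)=x_2^-$, and let all the bounds $N^t$, $\alpha_t$ and $N$ equal $1$. The portfolio $(3,Z,Z)$ is an integrable hedge, so $V_0^*\le3$.

*The one-step problem.* Take $Y=0$ and all budgets equal to $1$. In all three cases, the continuation constraint reads $\mathbb E_1[(Z-M_2)^+]\le1$. For any value $z$ of $Z$, including $0$, the portfolio
$$
M_1=Z\mathbf 1_{\{Z\neq z\}},\qquad M_2=M_1+z^4D\,\mathbf 1_{\{Z=z\}}
$$
is a martingale under every $\mathbb Q\in\mathcal Q$. It has a shortfall only on $\{Z=z,\ D=-1\}$, which is empty for $z=0$. For $z\ge4$, the conditional expected shortfall on $\{Z=z\}$ is $(z+z^4)z^{-5}\le1$. Hence $V_1^*\le0$ on every atom of $\mathcal F_1$, and $0\in\widetilde{\mathcal M}_0^*$.

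*The original problem.* Let $M$ be a supermartingale under every $\mathbb Q\in\mathcal Q$ which satisfies one of the date-$0$ constraints. Each of them implies $\mathbb E[(Z-M_2)^+]\le1$. By (F1), there are a constant $a$ and a function $b$ with
$$
M_2\le M_0+a(Z-3)+b(Z)D. \tag{4.1}
$$
For $z\ge4$, the atom $\{Z=z,\ D=-1\}$ has $\mathbb Q^*$-probability at least $z^{-2}$. So $|M_2|\le z^2\,\mathbb E^{\mathbb Q^*}|M_2|$ on this atom, and (4.1) yields $b(z)\le Kz^2$ for a constant $K$.

On the atom $\{Z=z,\ D=z^{-3}\}$, which has $\mathbb P$-probability $1/(2z)$, it follows that
$$
Z-M_2\ge(1-a)z+3a-M_0-K/z.
$$
If $a<1$, infinitely many of these atoms each contribute at least $(1-a)/4$ to $\mathbb E[(Z-M_2)^+]$, which is impossible. Therefore $a\ge1$, and (4.1) gives $M_2\le M_0-3$ on $\{Z=0\}$. This event has probability $1/2$, so $(3-M_0)/2\le1$, that is, $M_0\ge1$. □

**Remark 4.2** In the incomplete case, the proof in [11] needs the superhedging prices of a decreasing sequence of claims to converge to the price of the limit. It infers $m^*\le\operatorname{ess\,sup}_{\mathbb Q}\mathbb E_k^{\mathbb Q}[M_{k+1}]$ from a superhedge of $M_{k+1}$ with initial cost $m^*$, but such a superhedge gives only the reverse inequality.

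The convergence can fail. In the market above, $Z\mathbf 1_{\{Z>r\}}$ decreases to $0$. Yet $m+a(Z-3)\ge Z\mathbf 1_{\{Z>r\}}$ forces $a\ge1$ and $m\ge3a$, so each of these claims has superhedging price $3$. Step 1 avoids this difficulty because a constant $\varepsilon$ costs exactly $\varepsilon$ in any market.
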